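# ABC3 by Covariance Matching: A Short Proof of the Cohn Criterion for Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In an active randomized experiment, a policy chooses both the next subject and the treatment. Cha and Lee (2025) proved that, under Gaussian process priors, the choice minimizing the expected error against an oracle estimator is the one minimizing the integrated posterior variance. We give a shorter proof, based on one observation: the oracle estimate and the true effect have the same covariance with every outcome in the pool. The Gaussian regression formula therefore gives them the same posterior mean and the same variance reduction, and the theorem follows. We also give a two-line proof of Cha and Lee's bound on treatment-control imbalance, with a smaller right-hand side and without their extra assumption.

## 1 Introduction

Randomized experiments are costly, so it matters which subjects enter them. When the covariates of a subject pool are known in advance, active learning can select the most useful subjects and treatments one at a time.

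Cha and Lee (2025) proposed such a policy, ABC3. They score an estimator of the conditional average treatment effect (CATE) by its distance from an *oracle*, which sees both potential outcomes of every subject. Their main theorem (Theorem 4.1 in their paper) replaces this inaccessible target with the integrated posterior variance.

Their proof compares two levels of conditioning, on the observed data and on the whole pool. It splits the error into bias and variance, removes the bias by the tower property, and converts the variance with a lemma on nested σ-fields. We instead treat the oracle estimate as one more Gaussian variable to be predicted. Our contributions are as follows:

- We prove the main theorem from the regression formula that defines the estimators and the cancellation $GG^{-1}c=c$. The proof covers noiseless observations and singular kernel matrices.
- We prove a stronger form of the balance theorem (their Theorem 4.5) with a single eigenvalue inequality.

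Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Related Works

Integrated variance is a classical active learning criterion (Cohn, Ghahramani, and Jordan 1994), which Seo et al. (2000) applied to Gaussian processes. For experiments, Kasy (2016) chose treatment assignments by minimizing a Bayesian mean squared error. Gao et al. (2026) identified the Bayesian CATE error with an integrated posterior variance. However, these works measure error against the unknown quantity itself, so they do not need the comparison with an oracle.

Several works do compare partial data with a whole pool. Hübotter et al. (2024) studied the irreducible variance left after observing the entire sample space. Gao and Sejdinovic (2025) separated it from the reducible part by the law of total variance, which is also the route of Cha and Lee.

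The closest work to ours is Wenger et al. (2022), on approximate Gaussian process inference. They treat the full-data regression weights as a Gaussian vector, update its law step by step, and marginalize it. The resulting variance splits into a "mathematical" and a "computational" part. When each step reveals one outcome, this split is the single-arm form of our Equation (5). Thus neither that identity nor the view of the full-data estimate as a Gaussian unknown is new.

Our key equality is also classical. It is the normal equation of least squares, and it is why the subset-of-regressors approximation has exact covariances with its inducing variables (Quiñonero-Candela and Rasmussen 2005). Our contribution is to obtain the theorem directly from it.

For balance, Kallus (2018) used a quadratic form in the assignment vector, which Arbour, Dimmery, and Rao (2021) related to the maximum mean discrepancy. Bounding an imbalance by a largest eigenvalue goes back at least to Efron (1971). We combine these ideas in Section 4.2.

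## 3 Problem Formulation

We use the model of Cha and Lee. Fix covariates $x_1,\dots,x_N\in\mathcal X$ and a probability distribution $\mathbb P$ on $\mathcal X$, typically $\frac1N\sum_i\delta_{x_i}$. Let $Y^0$ and $Y^1$ be independent zero-mean Gaussian processes with a real-valued measurable kernel $k$. The potential outcomes are

$$y_i^a=Y^a(x_i)+\epsilon_i^a,\qquad a\in\{0,1\}.$$

The noises $\epsilon_i^a\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent of each other and of both processes. We allow $\sigma_\epsilon=0$.

Let $\mathbf y\in\mathbb R^{2N}$ collect all potential outcomes. By time $t$, disjoint index sets $I_t^0$ and $I_t^1$ have been assigned to control and treatment. The observed data is the subvector $\mathbf y_t=(y_i^a: a\in\{0,1\},\ i\in I_t^a)$. We write $\mathbb E_t$ and $\mathbb V_t$ for the mean and variance given $\mathbf y_t$, and $\mathbb V$ for the prior variance. We treat the index sets as fixed. Choosing them adaptively changes nothing (Appendix B).

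The effect, its current estimate, and its oracle estimate are

$$\tau(x)=Y^1(x)-Y^0(x),\qquad \hat\tau_t(x)=\mathbb E_t[\tau(x)],\qquad \hat\tau_\Omega(x)=\mathbb E[\tau(x)\mid\mathbf y].$$

Since the arms are independent, each estimate is a difference of two separately trained posterior means. So these are the estimators $\widehat{CATE}_t$ and $\widehat{CATE}_\Omega$ of Cha and Lee.

**Definition 3.1.** The expected oracle error and the integrated posterior variance are

$$L_t=\mathbb E_t\left[\int_{\mathcal X}\big(\hat\tau_t(x)-\hat\tau_\Omega(x)\big)^2\,d\mathbb P(x)\right],\qquad J_t=\int_{\mathcal X}\big(\mathbb V_t[Y^1(x)]+\mathbb V_t[Y^0(x)]\big)\,d\mathbb P(x).$$

In their notation, $L_t=\mathbb E_t[\epsilon^\Omega_{PEHE}(\widehat{CATE}_t)]$. A *candidate* $(x_{t+1},a_{t+1})$ is an unobserved subject together with a treatment. The problem is to find the candidates that minimize $L_{t+1}$.

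## 4 Proposed Method

### 4.1 Cohn Criterion by Covariance Matching

Gaussian process regression rests on one formula (Rasmussen and Williams 2006). Let a scalar $U$ and a vector $\mathbf z$ be jointly Gaussian with mean zero, and put $G=\operatorname{Cov}(\mathbf z)$ and $c=\operatorname{Cov}(\mathbf z,U)$. Then

$$U\mid\mathbf z\ \sim\ \mathcal N\big(c^TG^{-1}\mathbf z,\ \ \mathbb V[U]-c^TG^{-1}c\big).\tag{1}$$

If $G$ is singular, $G^{-1}$ denotes its pseudoinverse, and $GG^{-1}c=c$ still holds. Appendix A.4 recalls the textbook proof.

In (1), **the posterior mean and the variance reduction depend on $U$ only through $c$**. This yields the main theorem.

**Theorem 4.1** (Cha and Lee 2025). *There is a constant $C\in[0,\infty]$, not depending on $t$, the index sets, or the outcomes, such that $J_t=L_t+C$ almost surely. Hence, unless $J_{t+1}$ is infinite for every candidate,*

$$\operatorname*{arg\,min}_{x_{t+1},a_{t+1}}L_{t+1}=\operatorname*{arg\,min}_{x_{t+1},a_{t+1}}J_{t+1}.$$

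Appendix A.1 proves this by checking that $\tau(x)$ and $\hat\tau_\Omega(x)$ have the same $c$. The infinite case cannot occur if $k$ is bounded or $\mathbb P$ is the empirical distribution, because $J_t\le 2\int k(x,x)\,d\mathbb P(x)$. Appendix B shows that the equality can fail in the infinite case, so the original statement must exclude it too.

The same formula with a scalar $\mathbf z$ gives the score that ABC3 maximizes. This is the standard one-point variance update (Seo et al. 2000; Chevalier and Ginsbourger 2012). Write the posterior covariance of arm $a$ as

$$\operatorname{cov}_t^a(x,x')=k(x,x')-\mathbf k_t^a(x)^T\big[\mathbb K_t^a+\sigma_\epsilon^2\mathbf I\big]^{-1}\mathbf k_t^a(x'),$$

where $\mathbf k_t^a(x)=[k(x_i,x)]_{i\in I_t^a}$ and $\mathbb K_t^a=[k(x_i,x_j)]_{i,j\in I_t^a}$.

**Proposition 4.2** (Cha and Lee 2025). *If $J_t<\infty$, the minimizers in Theorem 4.1 are the candidates $(x_j,a)$ that maximize*

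$$\frac{\int_{\mathcal X}\operatorname{cov}_t^a(x,x_j)^2\,d\mathbb P(x)}{\operatorname{cov}_t^a(x_j,x_j)+\sigma_\epsilon^2},\tag{2}$$

*where the ratio is $0$ if its denominator vanishes.*

The proof, in Appendix A.2, needs no block matrix inversion.

### 4.2 Theoretical Analysis of Treatment-Control Balance

Suppose both groups are nonempty, and let $\mathbb P_t^a=|I_t^a|^{-1}\sum_{i\in I_t^a}\delta_{x_i}$. Their maximum mean discrepancy (MMD; Gretton et al. 2012) is the distance between their mean embeddings in the reproducing kernel Hilbert space of $k$:

$$\operatorname{MMD}(\mathbb P_t^1,\mathbb P_t^0)=\left\|\int k(x,\cdot)\,d\mathbb P_t^1(x)-\int k(x,\cdot)\,d\mathbb P_t^0(x)\right\|.$$

Let $\lambda^*$ be the largest eigenvalue of $\mathbb K_\Omega=[k(x_i,x_j)]_{i,j=1}^N$. Cha and Lee bound the squared MMD by $4\lambda^*/|I_t^1|+4\lambda^*/|I_t^0|+2J_t$. They use Bayesian quadrature and assume an inequality between kernel averages for every subset of the pool. Neither is needed.

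**Theorem 4.3.** *For any disjoint nonempty $I_t^0$ and $I_t^1$,*

$$\operatorname{MMD}(\mathbb P_t^1,\mathbb P_t^0)^2\le\frac{\lambda^*}{|I_t^1|}+\frac{\lambda^*}{|I_t^0|}.$$

Appendix A.3 gives the proof. Since $\lambda^*\ge0$ and $J_t\ge0$, the original bound follows. Equality holds when $\mathbb K_\Omega=\mathbf I$, so the constant is sharp.

## 5 Discussion & Limitation

Both proofs of Theorem 4.1 use the regression formula, the independence of the arms, and an exchange of integral and expectation. The original also uses a bias-variance split, the tower property, and a separately proved conditional law of total variance. We replace these three steps with one covariance computation. Compared with the derivation of Wenger et al. (2022), we need no recursion for the weights and no marginalization.

The argument depends on the Gaussian model with a fixed kernel, as does the original theorem. It does not cover hyperparameters refitted to the outcomes. We also do not treat Cha and Lee's separate result on type 1 error.

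Theorem 4.3 holds for every assignment. The original bound therefore cannot by itself explain the better balance that ABC3 shows in experiments.

## 6 Conclusion

The true effect and its oracle estimate have the same covariances with the data, so any set of observations reduces their variances equally. This proves that minimizing the oracle error is equivalent to the Cohn criterion. The accompanying balance bound follows from an eigenvalue inequality alone.

## References

- Arbour, D.; Dimmery, D.; and Rao, A. 2021. Efficient Balanced Treatment Assignments for Experimentation. *AISTATS*. arXiv:2010.11332.
- Cha, T.; and Lee, D. 2025. ABC3: Active Bayesian Causal Inference with Cohn Criteria in Randomized Experiments. *AAAI*. arXiv:2412.11104.
- Chevalier, C.; and Ginsbourger, D. 2012. Corrected Kriging Update Formulae for Batch-Sequential Data Assimilation. arXiv:1203.6452.
- Cohn, D.; Ghahramani, Z.; and Jordan, M. 1994. Active Learning with Statistical Models. *NIPS*.
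- Efron, B. 1971. Forcing a Sequential Experiment to Be Balanced. *Biometrika* 58.
- Gao, E.; and Sejdinovic, D. 2025. ActiveCQ: Active Estimation of Causal Quantities. arXiv:2509.24293.
- Gao, E.; Zhang, L.; Fawkes, J.; Zuo, A.; Liu, W.; Li, H.; Gong, M.; and Sejdinovic, D. 2026. Observationally Informed Adaptive Causal Experimental Design. arXiv:2603.03785.
- Gretton, A.; Borgwardt, K.; Rasch, M.; Schölkopf, B.; and Smola, A. 2012. A Kernel Two-Sample Test. *JMLR* 13.
- Hübotter, J.; Sukhija, B.; Treven, L.; As, Y.; and Krause, A. 2024. Transductive Active Learning: Theory and Applications. *NeurIPS*. arXiv:2402.15898.
- Kallus, N. 2018. Optimal A Priori Balance in the Design of Controlled Experiments. *JRSS B* 80. arXiv:1312.0531.
- Kasy, M. 2016. Why Experimenters Might Not Always Want to Randomize, and What They Could Do Instead. *Political Analysis* 24.
- Quiñonero-Candela, J.; and Rasmussen, C. E. 2005. A Unifying View of Sparse Approximate Gaussian Process Regression. *JMLR* 6.
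- Rasmussen, C. E.; and Williams, C. K. I. 2006. *Gaussian Processes for Machine Learning*. MIT Press.
- Seo, S.; Wallat, M.; Graepel, T.; and Obermayer, K. 2000. Gaussian Process Regression: Active Data Selection and Test Point Rejection. *IJCNN*.
- Wenger, J.; Pleiss, G.; Pförtner, M.; Hennig, P.; and Cunningham, J. P. 2022. Posterior and Computational Uncertainty in Gaussian Processes. *NeurIPS*. arXiv:2205.15449.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Fix $x$ and omit it from the notation. Put $G=\operatorname{Cov}(\mathbf y)$ and $c=\operatorname{Cov}(\mathbf y,\tau)$. By (1), $\hat\tau_\Omega=c^TG^{-1}\mathbf y$. So $\hat\tau_\Omega$ has mean zero, is jointly Gaussian with $\mathbf y$, and satisfies

$$\operatorname{Cov}(\mathbf y,\hat\tau_\Omega)=GG^{-1}c=c=\operatorname{Cov}(\mathbf y,\tau).\tag{3}$$

In particular, $\hat\tau_\Omega$ and $\tau$ have the same covariance with the subvector $\mathbf y_t$. Formula (1) with $\mathbf z=\mathbf y_t$ thus gives them the same posterior mean and the same variance reduction:

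$$\mathbb E_t[\hat\tau_\Omega]=\hat\tau_t,\qquad \mathbb V[\hat\tau_\Omega]-\mathbb V_t[\hat\tau_\Omega]=\mathbb V[\tau]-\mathbb V_t[\tau].\tag{4}$$

By the first equality, $\mathbb V_t[\hat\tau_\Omega]=\mathbb E_t[(\hat\tau_t-\hat\tau_\Omega)^2]$. Each observation involves only one arm, so the arms stay independent and $\mathbb V_t[\tau]=\mathbb V_t[Y^1]+\mathbb V_t[Y^0]$. The second equality now reads

$$\mathbb V_t[Y^1]+\mathbb V_t[Y^0]=\mathbb E_t\big[(\hat\tau_t-\hat\tau_\Omega)^2\big]+\big(\mathbb V[\tau]-\mathbb V[\hat\tau_\Omega]\big).\tag{5}$$

The last bracket involves only prior variances. It is nonnegative, since it equals the variance $\mathbb V[\tau]-c^TG^{-1}c$ in (1). Integrating over $x$ by Tonelli's theorem gives $J_t=L_t+C$, where $C$ is the integral of the bracket. If some candidate has $J_{t+1}<\infty$, then $C<\infty$, and the two objectives have the same minimizers. ∎

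### A.2 Proof of Proposition 4.2

Given $\mathbf y_t$, the pair $(Y^a(x),y_j^a)$ is Gaussian. Its covariance is $\operatorname{cov}_t^a(x,x_j)$, and $y_j^a$ has variance $\operatorname{cov}_t^a(x_j,x_j)+\sigma_\epsilon^2$. Centering the pair and applying (1) gives

$$\mathbb V_t[Y^a(x)]-\mathbb V_{t+1}[Y^a(x)]=\frac{\operatorname{cov}_t^a(x,x_j)^2}{\operatorname{cov}_t^a(x_j,x_j)+\sigma_\epsilon^2}.$$

The other arm is unchanged, so (2) equals $J_t-J_{t+1}$. The claim follows because $J_t$ does not depend on the candidate. ∎

### A.3 Proof of Theorem 4.3

Let $w_i=1/|I_t^1|$ on $I_t^1$, $w_i=-1/|I_t^0|$ on $I_t^0$, and $w_i=0$ elsewhere. By the reproducing property,

$$\operatorname{MMD}(\mathbb P_t^1,\mathbb P_t^0)^2=\Big\|\sum_{i=1}^N w_i\,k(x_i,\cdot)\Big\|^2=w^T\mathbb K_\Omega w\le\lambda^*w^Tw=\frac{\lambda^*}{|I_t^1|}+\frac{\lambda^*}{|I_t^0|}.\qquad∎$$

### A.4 Proof of Formula (1)

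If $Gv=0$, then $v^T\mathbf z=0$ almost surely, so $v^Tc=0$. Hence $c$ lies in the range of the symmetric matrix $G$, and $GG^{-1}c=c$.

The residual $R=U-c^TG^{-1}\mathbf z$ is therefore uncorrelated with $\mathbf z$. As they are jointly Gaussian, they are independent. The residual has mean zero and variance $\mathbb V[U]-c^TG^{-1}c$, so conditioning $U=c^TG^{-1}\mathbf z+R$ on $\mathbf z$ gives (1). ∎

## Appendix B: Analysis of the Assumptions

**Adaptive index sets.** Suppose each query depends on the earlier queries, their outcomes, and a random seed $\xi$ independent of the model. Fix a sequence $s$ of $t$ queries, and let $\mathbf y_s$ be the corresponding subvector of $\mathbf y$. By induction on $t$, the event that the policy follows $s$ is determined by $(\xi,\mathbf y_s)$. On that event, the history and the seed carry exactly the information $(\xi,\mathbf y_s)$. Since $\xi$ is independent of the model, the posterior there is the posterior given $\mathbf y_s$. The results for fixed index sets thus apply on each of these finitely many events.

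**Finiteness.** Take $\mathcal X=\{1,2,\dots\}$, $\mathbb P(\{n\})=2^{-n}$, $k(m,n)=4^n\mathbf 1[m=n]$, and $\sigma_\epsilon=0$, with subject pool $\{1,2\}$. Every first query has $J_1=\infty$, because each point $n\ge3$ contributes $2\cdot2^n$. However, only the pool contributes to $L_1$, and each unobserved $y_n^a$ contributes $2^n$. So $L_1=10$ after querying subject 1 and $L_1=8$ after querying subject 2. The two sets of minimizers differ, which shows that the infinite case must be excluded.
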